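# Sharp conditions for the global convergence of a nonmonotone adaptive trust region algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how fast the gradient may grow on an unbounded level set before the nonmonotone adaptive trust region algorithm of Kamandi and Amini loses global convergence. If $G(r)$ bounds the gradient on the level set within distance $r$ of the starting point, the sharp condition is $\int^\infty G(r)^{-J}dr=\infty$. The integer $J$ is determined by the memory and by the limit on consecutive increases of the objective. For weakly convex functions the exponent drops to one, whatever the memory. As a consequence, the algorithm is globally convergent on every polynomial of degree at most four that is bounded below, while some admissible parameters and model matrices make it fail on a sextic. With the parameters used by its authors and identity model matrices, it fails on a positive polynomial in two variables. The results also cover the classical max-type rule.

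## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$
where $f$ is continuously differentiable and bounded below. Its level sets may be unbounded and its gradient need not be globally Lipschitz. Both features already occur for $(xy-1)^2$, and more generally in matrix factorization.

Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A trust region method obtains a trial step from the subproblem
$$\min\ m_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad\|d\|\le\delta,\tag{2}$$
where the norm is Euclidean. An approximate solution must be feasible and satisfy
$$\operatorname{pred}_k(d):=m_k(0)-m_k(d)\ge\kappa\|g_k\|\min\{\delta,\|g_k\|/\|B_k\|\}\tag{3}$$
for a fixed $\kappa\in(0,\frac12]$. The step is accepted when
$$C_k-f(x_k+d)\ge\mu\operatorname{pred}_k(d),\tag{4}$$
with $\mu\in(0,1)$. Monotone methods take $C_k=f_k$. The max-type rule takes the largest of the last few objective values. It was introduced for line searches by Grippo, Lampariello and Lucidi [6], and carried over to trust regions by Deng, Xiao and Zhou [4].

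Kamandi and Amini [8] observed that this rule permits large increases of $f$, and their NATR algorithm adds two safeguards. One erases the memory when the relative gap between the recent maximum and $f_k$ exceeds a number $\nu$. The other forces a decrease after more than $\bar I$ consecutive increases. We ask what these safeguards buy in terms of convergence: on which functions do they guarantee $\liminf\|g_k\|=0$?

For max-type line searches, this conclusion has been proved under a Lipschitz gradient [2,3,5]. Kanzow and Mehlitz [9] and, recently, Jia and Wang [7] dispense with global Lipschitz continuity for proximal gradient methods and prove that accumulation points are stationary. Their results leave open what happens when the iterates escape to infinity. The convergence theorem in the arXiv version of [8] does include this case, since it assumes only a $C^1$ objective bounded below and bounded matrices $B_k$. However, its proof keeps the number of inner iterations fixed while $k\to\infty$. We show that the statement is false in this generality.

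The answer depends on two quantities. Let $\mathcal L=\{x:f(x)\le f(x_0)\}$, let $\bar N$ be the memory, and put
$$G(r)=1+\max\{\|\nabla f(x)\|:x\in\mathcal L,\ \|x-x_0\|\le r\},\qquad J=\bar N-\Big\lfloor\frac{\bar N}{\bar I+2}\Big\rfloor.\tag{5}$$

- The algorithm is globally convergent if $\int_0^\infty G^{-J}dr=\infty$. For every choice of the parameters, no weaker growth bound suffices (Theorems 1 and 3). The values $\bar N=10$ and $\bar I=6$ of [8] give the critical growth $r^{1/9}$, against $r^{1/10}$ without the safeguards. The parameter $\nu$ has no influence.
- For weakly convex functions, $J$ can be replaced by $1$, and this is again sharp (Theorems 1 and 4).
- Four is the largest degree for which all polynomials bounded below are safe for all admissible parameters and matrices (Theorems 2 and 4).
- Failure on a polynomial also occurs with $B_k=I$ and exactly the parameters of [8] (Theorem 5).

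Our sufficient conditions use the idea, from [6], of arguing backwards from an index where the recent maximum is attained. Quantitative versions of that argument on bounded sets appear in [7,12]. Here we need its exact dependence on the size of the gradient. Prescribing the iterates and then interpolating an objective, as in Theorem 3, is a standard device for lower bounds [1]. Patel and Berahas [11] used such a construction to make gradient descent with diminishing step sizes diverge. Their method has no acceptance test, whereas we must also account for every rejected trial step.

Section 2 recalls the algorithm. Section 3 proves the sufficient conditions, and Section 4 gives the counterexamples. Section 5 concludes.

## 2 The algorithm

In this section, we fix the notation for the method of [8]. The parameters are $\bar\delta,\nu>0$, $\mu,\tau\in(0,1)$, positive integers $N,\bar N,\bar I$, and two nonincreasing functions on $(0,\bar\delta]$. These are a shrinkage factor $c$ with values in $[\alpha_0,\alpha_1]\subset(0,1)$ and a bounded expansion factor $\gamma\ge1$.

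Let $d_k$ and $\delta_k$ be the accepted step and its radius at iteration $k$. Put $q_k=d_{k-1}$ if $k\ge1$ and $-g_k^Td_{k-1}>\tau\|g_k\|\|d_{k-1}\|$, and $q_k=-g_k$ otherwise. Define
$$s_k=\max\Big\{-\frac{g_k^Tq_k}{q_k^TB_kq_k}\|q_k\|,\ \gamma(\delta_{k-1})\delta_{k-1}\Big\},\tag{6}$$
omitting the second term when $k=0$.

The safeguards use two counters, with $M_0=I_0=0$. Writing $f_{l_k}=\max_{0\le j\le\min\{k,N\}}f_{k-j}$, set
$$M_k=\begin{cases}0&\text{if }f_{l_k}-f_k>\nu|f_k|,\\M_{k-1}+1&\text{otherwise,}\end{cases}\qquad I_k=\begin{cases}0&\text{if }f_k<f_{k-1},\\I_{k-1}+1&\text{otherwise.}\end{cases}$$
The nonmonotone parameter is
$$C_k=\begin{cases}\max_{0\le j\le\min\{M_k,\bar N\}}f_{k-j}&\text{if }I_k\le\bar I,\\f_k&\text{otherwise.}\end{cases}\tag{7}$$

---

**NATR algorithm.** Given $x_0$, repeat the following for $k=0,1,\dots$ while $g_k\ne0$.

1. Choose $B_k$, set $\delta=\min\{s_k,\bar\delta\}$, and compute $C_k$.
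2. Compute a trial step $d$ with $\|d\|\le\delta$ that satisfies (3).
3. If (4) fails, set $\delta\leftarrow c(\delta)\|d\|$ and return to Step 2.
4. Set $d_k=d$, $\delta_k=\delta$ and $x_{k+1}=x_k+d_k$.

---

As in the analysis of [8], no particular update formula for $B_k$ is imposed. We say that a run *fails* if it is infinite and $\inf_k\|g_k\|>0$. A run that does not fail either stops at a stationary point or satisfies $\liminf\|g_k\|=0$.

The classical max-type rule corresponds to $\nu=\bar I=\infty$. All the proofs below apply to it, with $J=\bar N$.

## 3 Convergence properties

We work under the following assumptions.

**(H1)** The function $f$ is continuously differentiable and bounded below.

**(H2)** The matrices $B_k$ are symmetric positive definite, and $\|B_k\|\le M$ for a constant $M$.

Some results also use weak convexity on the level set.

**(H3)** There is $\rho\ge0$ such that $f(y)\ge f(x)+\nabla f(x)^T(y-x)-\rho\|y-x\|^2$ for all $x,y\in\mathcal L$.

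The first lemma is standard in substance. It shows that the algorithm is well defined and that a failing run has infinite length.

**Lemma 1.** *Suppose that (H1) and (H2) hold and $\nabla f(\bar x)\neq0$. There are a neighbourhood $U$ of $\bar x$ and $\ell>0$ such that, whenever $x_k\in U$, the inner loop is finite and $\|d_k\|\ge\ell$.*

*Proof.* Choose a bounded neighbourhood $U$ and $b>0$ with $b\le\|\nabla f\|\le2b$ on $U$. By (3), a trial step with radius $\delta\le\bar\delta$ satisfies
$$(2b+M\bar\delta)\|d\|\ge\operatorname{pred}_k(d)\ge\kappa b\min\{1,b/(M\bar\delta)\}\,\delta.$$
In particular, $\|d\|\ge\kappa'\delta$ for a constant $\kappa'>0$. Moreover, $f(x_k+d)-m_k(d)=o(\delta)$ uniformly for $x_k\in U$. Since $C_k\ge f_k$, there is $\delta_*>0$ such that every trial with radius at most $\delta_*$ is accepted. Each rejection multiplies the radius by at most $\alpha_1$, so the loop is finite.

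By (6), the first radius is at least $\min\{\tau b/M,\bar\delta\}$. Any later radius follows a rejection and is therefore at least $\alpha_0\kappa'\delta_*$. Together with $\|d\|\ge\kappa'\delta$, this gives $\ell$. $\square$

For the next three lemmas, consider a failing run, with $\|g_k\|\ge\epsilon_0>0$ for all $k$. By (3) and (4),
$$C_k-f_{k+1}\ge\sigma\|g_k\|\|d_k\|>0,\qquad\sigma=\mu\kappa\min\{1,\epsilon_0/(M\bar\delta)\}.\tag{8}$$
Let $W_k=\max_{0\le j\le\min\{k,\bar N\}}f_{k-j}$. Since $f_{k+1}\le C_k\le W_k$, the sequence $\{W_k\}$ is nonincreasing and all iterates lie in $\mathcal L$.

We divide the run into blocks. Set $T_0=0$, and choose $T_{j+1}\in(T_j,T_j+\bar N+1]$ with $f_{T_{j+1}}=W_{T_j+\bar N+1}$. Define
$$\Delta_j=W_{T_j}-W_{T_j+\bar N+1},\qquad S_j=\sum_{k<T_j}\|d_k\|,\qquad a_k=W_{T_j}-f_k\quad(T_j<k\le T_{j+1}).$$
Below, $K$ denotes constants independent of $j$.

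**Lemma 2.** *Suppose that (H1) and (H2) hold and the run fails. Then $\sum_j\Delta_j<\infty$, $a_{T_{j+1}}=\Delta_j$, and*
$$\sigma\|g_k\|\|d_k\|\le a_{k+1}\quad\text{for all }k.\tag{9}$$

*Proof.* We have
$$\sum_j\Delta_j\le\sum_k(W_k-W_{k+\bar N+1})\le(\bar N+1)(f_0-\inf f).$$
The second claim follows from the choice of $T_{j+1}$. For $T_j\le k<T_{j+1}$ we have $C_k\le W_k\le W_{T_j}$, so (8) gives (9). $\square$

The next lemma bounds the length of a block. Only an increase of the objective costs a factor $G$, and this is how $\bar I$ enters.

**Lemma 3.** *Suppose that (H1) and (H2) hold and the run fails. Then*
$$S_{j+1}-S_j\le K\,G(S_{j+1})^J\Delta_j.$$

*Proof.* Let $T_j<k<T_{j+1}$. If $f_{k+1}\le f_k$, then $a_k\le a_{k+1}$. Otherwise, follow the segment from $x_k$ to $x_{k+1}$ until $f$ first takes the value $f_{k+1}$. This part of the segment lies in $\mathcal L$ and within distance $S_{j+1}$ of $x_0$. Hence $f_{k+1}-f_k\le G(S_{j+1})\|d_k\|$, and (9) yields
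$$a_k\le\Big(1+\frac{G(S_{j+1})}{\sigma\epsilon_0}\Big)a_{k+1}.$$

After $\bar I+1$ consecutive increases, (7) and (8) force a decrease. The indices under consideration are consecutive and number at most $\bar N$, so at most $J$ of them give an increase. Going backwards from $a_{T_{j+1}}=\Delta_j$, we obtain $a_k\le KG(S_{j+1})^J\Delta_j$ throughout the block. Now sum (9) over its at most $\bar N+1$ steps. $\square$

Under weak convexity, a steep increase makes all later gradients in the block large, and large gradients shorten the later steps. The factors in the previous proof then telescope.

**Lemma 4.** *Suppose that (H1)–(H3) hold and the run fails. Then*
$$S_{j+1}-S_j\le K\,G(S_{j+1})\Delta_j.$$

*Proof.* For $T_j<k\le T_{j+1}$, put
$$A_k=\max_{k\le i\le T_{j+1}}a_i,\qquad\omega_k=\min_{k\le i\le T_{j+1}}\|g_i\|.$$
Let $T_j<k<T_{j+1}$, and choose $i\in(k,T_{j+1}]$ with $\|g_i\|=\omega_{k+1}$. By (9) and the bound on the radius,
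$$\|x_i-x_k\|\le\bar N\min\Big\{\frac{A_{k+1}}{\sigma\omega_k},\ \bar\delta\Big\}.$$
Applying (H3) with $x=x_i$ and $y=x_k$ gives
$$a_k=a_i+f_i-f_k\le A_{k+1}+(\omega_{k+1}+\rho\bar N\bar\delta)\frac{\bar NA_{k+1}}{\sigma\omega_k}.$$
Since $\epsilon_0\le\omega_k\le\omega_{k+1}$, it follows that
$$A_k\omega_k\le\Lambda A_{k+1}\omega_{k+1},\qquad\Lambda=1+\frac{\bar N}{\sigma}\Big(1+\frac{\rho\bar N\bar\delta}{\epsilon_0}\Big).$$
Thus $\epsilon_0a_k\le\Lambda^{\bar N}\Delta_j\|g_{T_{j+1}}\|\le\Lambda^{\bar N}\Delta_jG(S_{j+1})$ throughout the block. Summing (9) completes the proof. $\square$

We can now prove global convergence.

**Theorem 1.** *Suppose that (H1) and (H2) hold, together with one of the following conditions:*

*(a) $\displaystyle\int_0^\infty G(r)^{-J}dr=\infty$;*

*(b) (H3) holds and $\displaystyle\int_0^\infty G(r)^{-1}dr=\infty$.*

*Then the NATR algorithm either stops at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

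*Proof.* Assume that the run fails. Let $e=J$ in case (a) and $e=1$ in case (b). With $D=(\bar N+1)\bar\delta$ we have $S_{j+1}\le S_j+D$. Since $G$ is nondecreasing, Lemma 3 or Lemma 4 gives
$$\int_{S_j+D}^{S_{j+1}+D}\frac{dr}{G(r)^e}\le\frac{S_{j+1}-S_j}{G(S_{j+1})^e}\le K\Delta_j.$$
The right-hand side is summable by Lemma 2. Divergence of the integral therefore forces $\sup_jS_j<\infty$. Hence $d_k\to0$, and $x_k$ converges to a point $\bar x$ with $\|\nabla f(\bar x)\|\ge\epsilon_0$. This contradicts Lemma 1. $\square$

For monotone acceptance, the same proof applies with $J=0$ and recovers the classical fact that no growth condition is needed. Part (b) covers two common problem classes, with any finite memory.

**Theorem 2.** *Suppose that (H2) holds. The conclusion of Theorem 1 holds from every starting point if $f$ is a polynomial of degree at most four that is bounded below. It also holds if $f=\|F\|^2$ and $F$ has a Lipschitz Jacobian.*

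*Proof.* In both cases we verify (H3) and $G(r)=O(1+r)$.

Let $f$ be such a polynomial, let $x\in\mathcal L$, and let $v$ be a unit vector. The polynomial $P(t)=f(x+tv)-\inf f$ is nonnegative on $\mathbb R$. Its real roots have even multiplicity and its other roots come in conjugate pairs. So
$$P(t)=|b_0+b_1t+b_2t^2|^2$$
for some complex $b_0,b_1,b_2$. Here $|b_0|^2\le f_0-\inf f$, and $|b_2|^2$ is the value at $v$ of the homogeneous quartic part of $f$. Both are bounded independently of $x$ and $v$. Expanding the square gives
$$P(t)\ge|b_0|^2+2\operatorname{Re}\big(\bar b_0(b_1t+b_2t^2)\big)\ge P(0)+P'(0)t-2|b_0||b_2|t^2,$$
which proves (H3). Furthermore,
$$|b_1|^2\le\tfrac12P''(0)+2|b_0||b_2|=O(1+\|x\|^2).$$
Therefore $|\nabla f(x)^Tv|=|P'(0)|\le2|b_0||b_1|=O(1+\|x\|)$.

In the second case, let $L_F$ be the Lipschitz constant of $F'$. For $x\in\mathcal L$, the usual estimate for a composition gives
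$$f(y)\ge f(x)+2F(x)^T(F(y)-F(x))\ge f(x)+\nabla f(x)^T(y-x)-L_F\sqrt{f_0}\,\|y-x\|^2.$$
Also $\|\nabla f(x)\|\le2\sqrt{f_0}\,\|F'(x)\|=O(1+\|x\|)$. $\square$

## 4 Counterexamples

In this section, we show that the preceding results are sharp. All subproblems are solved exactly. When $B_k=bI$, the trial step with radius $\delta$ is $-\min\{1/b,\delta/\|g_k\|\}g_k$.

### 4.1 The exponent $J$

**Theorem 3.** *Fix any parameters of the algorithm. Let $\Gamma:[0,\infty)\to(0,\infty)$ be nondecreasing with $\int_0^\infty\Gamma^{-J}dr<\infty$. There is a positive $f\in C^\infty(\mathbb R)$ with $G(r)=O(\Gamma(r))$ such that the run from $x_0=0$ with $B_k=1$ has $g_k=-\bar\delta$ for all $k$.*

*Proof.* Write $h=\bar\delta$. If $g_k=-h$ and $B_k=1$, then $s_k\ge h$. The trial steps are then $\lambda_0=h$ and $\lambda_{p+1}=c(\lambda_p)\lambda_p$, and $\operatorname{pred}_k(\lambda)=h\lambda-\lambda^2/2$. For $0<b<h$, let $\lambda(b)$ be the largest $\lambda_p\le b$. Thus $\alpha_0b\le\lambda(b)\le b$.

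Let $L=\bar N-1$ if $\bar I+2$ divides $\bar N$, and $L=\bar N$ otherwise. Call $i\in\{1,\dots,L\}$ *forced* if $\bar I+2$ divides $i$, and *free* otherwise. There are exactly $J$ free indices. They include $1$, $L$ and the predecessor of each forced index. Put
$$\theta=(1-\alpha_1)/4,\qquad\Gamma_j=\max\{\Gamma(jh),1/\theta\}.$$

*The iterates.* Cycle $j$ starts at a point $z_j$ with value $F_j$, where $z_0=0$. Suppressing the dependence on $j$, set $\ell_0=h$, $a_0=\mu h^2/2$ and
$$(\ell_i,a_i)=\begin{cases}\big(\lambda(\ell_{i-1}/\Gamma_j),\ \mu h\ell_i\big)&\text{if $i$ is free,}\\ \big(\lambda(\theta\ell_{i-1}),\ a_{i-1}+\mu h\ell_i\big)&\text{if $i$ is forced.}\end{cases}$$
The cycle visits $u_i=z_j+\ell_0+\dots+\ell_i$ for $0\le i\le L$. There we prescribe
$$f(u_i)=F_j-a_i,\qquad f'(u_i)=-h.$$
Set $z_{j+1}=u_L$ and $F_{j+1}=F_j-a_L$.

Free steps increase $f$ and the other steps decrease it. Since $\ell_i\le\theta\ell_{i-1}$, we have
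$$z_{j+1}-u_i\le2\theta\ell_i,\qquad a_L\le a_i\le a_0,\qquad a_i\le K\ell_i.\tag{10}$$
Also $a_L\le\mu h^2\Gamma_j^{-J}$, which is summable in $j$. Thus $\inf_jF_j>-\infty$.

*The function.* Let $f(x)=F_0-hx$ for $x\le0$. For each cycle $j$, require in addition that

- $f=F_j$ on $[z_{j+1}+\theta\ell_L,\ z_{j+1}+\alpha_1h]$;
- $f$ is affine with slope $-h$ on $[z_{j+1}+(1-2\theta)h,\ z_{j+1}+h]$, ending at the prescribed value $F_{j+1}-\mu h^2/2$.

On each remaining gap, blend the tangent lines at the two endpoints by a rescaled copy of a fixed smooth cutoff with values in $[0,1]$, constant near both ends. This gives a $C^\infty$ function with $f\ge\inf_jF_j-2h^2$.

On a gap, $|f'|$ is at most a constant times the sum of $h$ and the absolute secant slope. By (10) and $\ell_i\ge\alpha_0\ell_{i-1}/\Gamma_j$, this slope is $O(\Gamma_j)$ across a free step of cycle $j$. It is $O(1)$ on all other gaps. As $z_j\ge jh$, we obtain $G(r)=O(\Gamma(r))$. Finally, take $F_0$ so large that $\inf f>0$ and $F_0-\inf f\le\nu\inf f$. Then the memory is never erased.

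*The run.* At $z_j$, the first trial lowers $f$ by $\mu h^2/2$ and is accepted. Suppose that the run has reached $x_k=u_{i-1}$, with $1\le i\le L$. The memory contains $z_j$ but not $z_{j-1}$, so its maximum is $F_j$ by (10). Also $I_k=(i-1)\bmod(\bar I+2)$. Hence $C_k=F_j$ if $i$ is free, and $C_k=f_k<F_j$ if $i$ is forced. In both cases $C_k-f(u_i)=\mu h\ell_i$, so the trial $\ell_i$ passes (4).

It remains to check that all longer trials are rejected. The first trial point lies in the affine interval, and
$$f(u_{i-1}+h)=F_j-\mu h\ell_L-\tfrac12\mu h^2+h(z_{j+1}-u_{i-1})>F_j-\tfrac12\mu h^2.$$
It is therefore rejected. Any other trial $\lambda>\ell_i$ satisfies $(1+4\theta)\ell_i\le\ell_i/\alpha_1\le\lambda\le\alpha_1h$. By (10), it lands in the interval where $f=F_j\ge C_k$, and is rejected as well. Thus $x_{k+1}=u_i$. $\square$

Since $g_{k+1}=g_k$, this run is also produced from $B_0=1$ by any quasi-Newton update that is skipped when $(g_{k+1}-g_k)^Td_k\le0$.

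### 4.2 Weakly convex functions and degree six

In the next construction, the iterates cross a valley in the variable $y$ and drift in $x$. After each crossing, a short step up the steep wall in $z$ nearly restores the nonmonotone parameter.

**Lemma 5.** *Let $\bar N\ge2$, $\mu\le1/10$ and $c\equiv1/2$. Let $\psi\in C^1(\mathbb R)$ be positive, with $\psi'/\psi$ bounded and $\int_0^\infty dx/\psi(x)<\infty$. Then*
$$f(x,y,z)=1+y^2+\psi(x)^2z^2$$
*has a failing run in which all eigenvalues of all $B_k$ lie in $[1/2,2]$.*

*Proof.* Fix $\eta>0$ with $3\eta\le\bar\delta$ and $2\eta^2\le\nu$. For constants $H$ and $X$, put
$$\xi_j=X+j\eta/10,\qquad\psi_j=\psi(\xi_j),\qquad E_j=H\sum_{i\ge j}1/\psi_i.$$
By the hypotheses on $\psi$, consecutive $\psi_j$ are comparable, and $\sum_i1/\psi_i\to0$ as $X\to\infty$. We choose $H$ large and then $X$ large. All terms $o(1)$ tend to zero with $1/X$, uniformly in $j$. Once $E_0\le\eta^2/5$, the constants in $O(\cdot)$ do not depend on $j$, $X$ or $H$.

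Let $\lambda_j$ be the number of the form $2^{-p}\bar\delta$ with $\eta^2/5\le\psi_j^2\lambda_j^2<4\eta^2/5$. Set
$$y_j=(-1)^j(\eta^2+E_j-\psi_j^2\lambda_j^2)^{1/2},\qquad t_j=\frac{\lambda_j+\eta\psi_j^{-2}}{2\eta}=O(1/\psi_j).$$
Then $\eta^2/5\le y_j^2\le4\eta^2/5+o(1)$. Define
$$Q_j=(\xi_j,y_j,-\eta\psi_j^{-2}),\qquad P_j=Q_j-t_j\nabla f(Q_j),\qquad R_j=P_j-\lambda_j\frac{\nabla f(P_j)}{\|\nabla f(P_j)\|}.$$
We have $\nabla f(Q_j)=(O(\psi_j^{-2}),2y_j,-2\eta)$. So the third coordinate of $P_j$ is exactly $\lambda_j$, and
$$f(P_j)=1+\eta^2+E_j+O(1/\psi_j).\tag{11}$$
The first two components of $\nabla f(P_j)$ are $O(1)$. The third is $2\psi_j^2\lambda_j(1+o(1))$, which is of order $\psi_j$. Consequently,
$$R_j=(\xi_j+o(1),\,y_j+o(1),\,O(\psi_j^{-3})),\qquad\nabla f(R_j)=(0,2y_j,0)+o(1).$$

We show by induction that suitable matrices produce the run $P_0,R_0,Q_1,P_1,R_1,Q_2,\dots$. All its values lie in $[1,1+2\eta^2]$, so the memory is never erased. Since $f(R_j)<f(P_j)$, we have $I_k\le1$ at $R_j$ and $Q_{j+1}$. Hence, at each of $P_j,R_j,Q_{j+1}$,
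$$f(P_j)\le C_k=1+\eta^2+o(1).$$

*From $P_j$ to $R_j$.* Take $B_k=I$. Since $s_k\ge\tau\|g_k\|>\bar\delta$, the trial steps point along $-g_k$ and have lengths $2^{-p}\bar\delta$. Each changes $x$ and $y$ by $o(1)$. A trial of length at least $2\lambda_j$ ends with $|z|\ge(1-o(1))\lambda_j$. Its value is therefore at least $C_k-o(1)$, while its predicted reduction is at least $\eta^2/3$. It is rejected. The trial of length $\lambda_j$ lowers $f$ by $\psi_j^2\lambda_j^2+o(1)$, with predicted reduction $2\psi_j^2\lambda_j^2+o(1)$. It is accepted.

*From $R_j$ to $Q_{j+1}$.* Let $g=\nabla f(R_j)$ and
$$d=Q_{j+1}-R_j=(\eta/10,\ y_{j+1}-y_j,\ 0)+o(1).$$
Write $d=\|d\|(\cos\phi\,e_1+\sin\phi\,e_2)$, where $e_1=-g/\|g\|$, the pair $e_1,e_2$ is orthonormal, and $0<\phi<\pi/2$. The bounds on $y_j$ and $y_{j+1}$ give
$$\tan\phi\le\tfrac18,\qquad\|g\|,\|d\|\le1.8\eta,\qquad0.66\le\|g\|/\|d\|\le1.34.$$
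Take
$$B_k=\frac{\|g\|}{\|d\|}\big(I-\beta(e_1e_2^T+e_2e_1^T)\big),\qquad\beta=\frac{\sin\phi}{\cos2\phi}<0.13.$$
Its eigenvalues lie in $[1/2,2]$.

The previous step has radius $o(1)$, and its angle with $g$ is $\pi/2+o(1)$. Thus $q_k=-g$, and (6) gives the first radius $\|d\|$. Direct multiplication shows that
$$(B_k+\lambda I)d=-g,\qquad\lambda=\frac{\|g\|}{\|d\|}\Big(\frac{\cos\phi}{\cos2\phi}-1\Big)\ge0.$$
These are the optimality conditions of the strictly convex problem (2), so $d$ is its solution [10, Theorem 4.1]. This step is accepted, because
$$\operatorname{pred}_k(d)\le\tfrac{1+\beta}2\|g\|\|d\|\le1.84\eta^2,\qquad C_k-f(Q_{j+1})\ge\eta^2/5-o(1).$$

*From $Q_j$ to $P_j$, for $j\ge1$.* Take $B_k=bI$, where $b\in[1,2)$ is chosen so that $bt_j$ is a power of $1/2$. We have $g_k^Td_{k-1}=2y_j(y_j-y_{j-1})+o(1)>0$, so $q_k=-g_k$. Since also $\|g_k\|\le3\eta\le\bar\delta$, the trial steps are $-tg_k$ with $t=2^{-p}/b$.

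For $t=2t_j$, the trial value is at least
$$1+y_j^2+4\psi_j^2\lambda_j^2-o(1)\ge1+\tfrac85\eta^2-o(1).$$
For $t\ge4t_j$, it is at least $1+\frac{16}5\eta^2-o(1)$. These trials are rejected. For $t=t_j$, the predicted reduction is $O(1/\psi_{j-1})$, whereas (11) gives
$$C_k-f(P_j)\ge f(P_{j-1})-f(P_j)\ge(H-O(1))/\psi_{j-1}.$$
This trial is accepted when $H$ is large.

The induction is complete. Along the run, $\|g_k\|\ge2|y|\ge0.8\eta$. $\square$

**Theorem 4.** *Let $\bar N\ge2$, $\mu\le1/10$ and $c\equiv1/2$. There are failing runs satisfying (H2) for*

*(a) the sextic polynomial $f=1+y^2+(1+x^2)^2z^2$;*

*(b) a function satisfying (H1), (H3) and $G(r)=O(\Gamma(r))$, for any given positive nondecreasing $\Gamma$ with $\int_0^\infty\Gamma^{-1}dr<\infty$.*

*Proof.* Part (a) is Lemma 5 with $\psi=1+x^2$. For part (b), define $\psi$ by
$$\frac1{\psi(x)}=\int_{\mathbb R}\frac{\chi(x-s)}{\Gamma(|s|/2)}\,ds,\qquad\chi(t)=\frac1{1+t^2}.$$
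Then $1/\psi$ is integrable. The kernel satisfies $|\chi'|\le\chi$, $|\chi''|\le2\chi$ and $\chi(s+t)\le2(1+t^2)\chi(s)$, and $1/\psi$ inherits these bounds. Hence Lemma 5 applies.

For $|x|\ge1$, restrict the integral to the unit interval next to $x$ on the side of the origin. This gives $\psi(x)\le2\Gamma(|x|/2)$. Since $\|\nabla f\|=O(1+\psi(x))$ on $\mathcal L$, we get $G(r)=O(\Gamma(r))$.

To check (H3), put $\zeta=\psi'(x)/\psi(x)$. Taylor's formula for $|t|\le1$ and the growth bound for $|t|\ge1$ give
$$\psi(x)/\psi(x+t)=1-\zeta t+O(t^2),$$
uniformly in $x$ and $t$. Let $v=(x,y,z)$ and $\tilde v=(x+t,\tilde y,\tilde z)$ belong to $\mathcal L$. The numbers $u=\psi(x)z$ and $\tilde u=\psi(x+t)\tilde z$ are bounded, and
$$f(\tilde v)-f(v)-\nabla f(v)^T(\tilde v-v)=(\tilde y-y)^2+(\tilde u-u)^2+2\zeta ut(\tilde u-u)+O(t^2).$$
Completing the square shows that this is at least $-Kt^2$. $\square$

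A polynomial bounded below has even degree, so Theorems 2 and 4(a) leave no degree undecided. The sextic even satisfies the Polyak–Łojasiewicz inequality $\|\nabla f\|^2\ge4(f-\min f)$ on all of $\mathbb R^3$.

### 4.3 Failure with identity matrices

The last example makes no use of the freedom in $B_k$ or in the parameters. We take the values from the experiments in [8]:
$$\tau=0.01,\quad N=15,\quad\mu=0.07,\quad\bar\delta=100,\quad\bar N=10,\quad\bar I=6,\quad\nu=10.$$
The factors used there are $(c,\gamma)=(0.45,3)$ on $(10^{-6},10]$ and $(c,\gamma)=(0.6,3.5)$ on $(0,10^{-6}]$. Larger radii will not occur. The starting point is found by the nested interval argument familiar from expanding dynamical systems.

**Theorem 5.** *With these parameters and $B_k=I$, the NATR algorithm fails from some starting point on the positive polynomial*
$$f(x,y)=1+(1-y^2)^2+\Phi\big(x^6(y^2-1)+x^5\big),\qquad\Phi(u)=3u^4-8u^3+6u^2.$$

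*Proof.* We have $\Phi\ge0$, $\Phi'(u)=12u(u-1)^2$, $\Phi(1)=1$ and $\Phi(1.6)>2$. Regard
$$u=x^6(y^2-1)+x^5,\qquad w=x^6\Phi'(u)$$
as functions of $v=(x,y)$. Let $X$ be large. Terms $o(1)$ again tend to zero uniformly as $X\to\infty$.

For $x\ge X$ and $|u|\le2$, the identities $1-y^2=1/x-u/x^6$ and $\partial_xu=6u/x-x^4$ give
$$|y|=1+O(1/x),\qquad\partial_xf=-wx^{-2}(1+O(x^{-5})),\qquad\partial_yf=2y\,(w+O(1/x)).\tag{12}$$
Consider the sets
$$\mathcal P=\{x\ge X,\ u\ge1,\ 0.5\le w\le1.5\},\qquad\mathcal Q=\{x\ge X,\ -0.8\le w\le-0.4\}.$$
On $\mathcal Q$ we have $u=O(x^{-6})$ and $f=1+o(1)$. On $\mathcal P$ we have $u=1+O(x^{-3})$, and hence
$$f=2+x^{-2}+O(x^{-7}).\tag{13}$$
For $v\in\mathcal Q$ and $0<t\le1$, substituting (12) into $u/x^6=y^2-1+1/x$ yields
$$u(v-t\nabla f(v))=4tx^6|w|(1+t|w|)(1+O(1/x))+O(x^{-6}).\tag{14}$$

*The orbit.* Put $\theta_p=0.45^p$ for $p\le18$, and $\theta_p=0.45^{18}\,0.6^{p-18}$ for $p>18$. Since $2.2/1.3>1/0.6$, we can choose $t_j\in\{\theta_p\}$ with
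$$1.3\le4t_j(X^3+3j)^2\le2.2.\tag{15}$$
For $s\in\Omega_0=[0.5,1.5]$, let $v_0(s)$ be the point of $\mathcal P$ with $x=X$, $y>0$ and $w=s$. Define continuous functions of $s$ by
$$v_{2j+1}=v_{2j}-\nabla f(v_{2j}),\qquad v_{2j+2}=v_{2j+1}-t_j\nabla f(v_{2j+1}).$$
We construct nested compact intervals $\Omega_j$ such that

- on $\Omega_j$, the points $v_0,\dots,v_{2j}$ lie alternately in $\mathcal P$ and $\mathcal Q$;
- $w(v_{2j})$ takes both values $0.5$ and $1.5$ on $\Omega_j$.

Suppose that $\Omega_j$ is given. By (12), the next step increases $x$ and multiplies $y$ by $1-2w+O(1/x)$. Where $w(v_{2j})=0.5$, the new $y$ is $o(1)$, so $w(v_{2j+1})<-0.8$. Where $w(v_{2j})=1.5$, the new $y^2$ is $4+o(1)$, so $w(v_{2j+1})\ge0$. Thus, on some compact subinterval, $v_{2j+1}$ stays in $\mathcal Q$ and $w(v_{2j+1})$ takes both values $-0.8$ and $-0.4$.

On this subinterval, consider any of the steps from $\mathcal P$ to $\mathcal Q$ made so far. Both endpoints have $|y|=1+O(1/x)$, which forces
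$$w(v_{2i})=1+O(1/x).\tag{16}$$
Such a step therefore increases $x$ by $x^{-2}+O(x^{-3})$. Inductively, (15) shows that each step from $\mathcal Q$ changes $x$ by $O(x^{-8})$. Each pair of steps thus increases $x^3$ by $3+O(1/X)$. In particular, $x(v_{2j+2})\ge X$ and
$$x(v_{2j+1})^3=(X^3+3j)(1+o(1)).$$

By (14) and (15), $u(v_{2j+2})\le0.88+o(1)$ where $w(v_{2j+1})=-0.4$. Where $w(v_{2j+1})=-0.8$, we have $u(v_{2j+2})\ge1.04-o(1)$, and so $w(v_{2j+2})>1.5$. Between these two parameters, take the last one at which $u(v_{2j+2})=1$. From there on $u(v_{2j+2})\ge1$, and $w(v_{2j+2})$ passes from $0$ to a value above $1.5$. This provides $\Omega_{j+1}$.

Choose $s\in\bigcap_j\Omega_j$. It remains to show that $\{v_k(s)\}$ is the run of the algorithm.

*The run.* All values lie in $[1,2+o(1)]$. Hence the memory is never erased and $C_k\le2+o(1)$.

At $v_{2j}$ we have $\|g_k\|=2+o(1)$ by (16). For $j\ge1$, (12) gives $g_k^Tg_{k-1}<0$, so $q_k=-g_k$, and the previous radius is $o(1)$. For every $j\ge0$, the first radius is therefore $\|g_k\|$ and the trial step is $-g_k$. It lowers $f$ by $1+o(1)$, with predicted reduction $2+o(1)$, and is accepted.

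At $v_{2j+1}$ we have $0.79\le\|g_k\|\le1.61$, and the first radius is $3\delta_{k-1}=6+o(1)$. Since
$$0.45^{18}\cdot1.61<10^{-6}<0.45^{17}\cdot0.79,$$
the trial steps are exactly $-\theta_pg_k$ for $p=0,1,\dots$. The multiplier $t_j$ leads to $u=1+o(1)$, and every earlier multiplier is at least $t_j/0.6$. By (14), each earlier trial has $u\ge1.6$, hence $f>3$, and is rejected.

Finally, $I_k=0$, so $C_k\ge f(v_{2j})$. By (13) and the increment of $x$ found above,
$$C_k-f(v_{2j+2})\ge2x^{-5}+O(x^{-6}),$$
whereas the predicted reduction is $O(x^{-6})$. The trial with multiplier $t_j$ is accepted. Thus the algorithm generates $\{v_k\}$, and $\|g_k\|\ge0.79$ for all $k$. $\square$

In particular, the stopping test $\|g_k\|\le10^{-6}\|g_0\|$ used in [8] is never met.

**Remark.** The same polynomial defeats steepest descent with the line search of [6], for trial step sizes $1,\frac12,\frac14,\dots$, any memory $\bar N\ge1$ and any Armijo constant below $1/4$. In the proof, take $\theta_p=2^{-p}$, replace $-0.4$ by $-0.3$ in $\mathcal Q$, and replace $2.2$ by $2.6$ in (15). The construction of the orbit is unchanged, since $0.3\cdot2.6<1$. The step from $\mathcal P$ is accepted because it lowers $f$ by $1+o(1)$ and $\|g_k\|^2=4+o(1)$. The trials from $\mathcal Q$ are decided by the same estimates as above.

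## 5 Conclusion

In this paper, we found the exact gradient growth that the NATR algorithm tolerates on an unbounded level set. The limit on consecutive increases lowers the exponent in the integral test from $\bar N$ to $\bar N-\lfloor\bar N/(\bar I+2)\rfloor$. The relative gap test leaves it unchanged, and neither safeguard recovers the unconditional guarantee of the monotone method. Weak convexity removes the dependence on the memory, and this yields global convergence for all quartic polynomials that are bounded below.

The counterexamples use exact arithmetic and specially chosen starting points. We do not know whether a polynomial can fail on a set of starting points of positive measure when $B_k=I$. For the particular setting of Theorem 5, the least degree of a failing polynomial lies between $6$ and $32$.
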